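\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ppad}{\mathsf{PPAD}}
\newcommand{\Find}{\mathsf{Find}}
\newcommand{\Surv}{\mathsf{Survivor}}

\title{Nash or Strong Coarse Correlated Equilibria from Polylogarithmically Many Product Distributions in Bimatrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

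\begin{document}
\maketitle

\begin{abstract}
We prove that in every two-player general-sum game with $d$ actions one can compute either an $\epsilon$-approximate Nash equilibrium, or an exact and \emph{strong} coarse correlated equilibrium (CCE) that is a mixture of only $O(\log^3(\log(d)/\epsilon))$ product distributions. The algorithm is deterministic and takes time $\poly(d)\cdot(1/\epsilon)^{O(\log(1/\epsilon))}$. In fully polynomial time it needs $O(\epsilon^{-\gamma}(\log\log d)^3)$ product distributions, for any fixed $\gamma>0$. Either outcome is an $\epsilon$-CCE, for which the best previous bound was $O(1/\epsilon)$ product distributions. At inverse-polynomial precision, where finding an equilibrium with one product distribution is $\ppad$-hard, polynomial time therefore suffices for $d^{\gamma}$ of them and quasi-polynomial time for $O(\log^3 d)$. The results extend to two-player extensive-form games. The proof amplifies negative regret recursively: a strong CCE with many components is distilled into two strategy profiles that keep a logarithmic share of its margin, and a few such pairs yield a larger margin.
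\end{abstract}

\section{Introduction}

Correlation changes the complexity of equilibrium computation. In a two-player game with $d$ actions per player, finding a \emph{Nash equilibrium (NE)} is $\ppad$-hard even at precision $1/\poly(d)$~\cite{CDT09}. If the players may correlate their actions, a linear program finds an exact \emph{coarse correlated equilibrium (CCE)}~\cite{MV78}. It is natural to ask how much correlation this change requires.

The standard measure is \emph{sparsity}: a distribution is $T$-sparse if it is a mixture of $T$ product distributions~\cite{FGK23,AKSZ24,AKS24}. The players can implement it by observing a public signal with $T$ values and then randomizing independently. A $1$-sparse CCE is a NE, while every distribution is $d$-sparse. Moreover, any weighted average of $T$ rounds of learning is $T$-sparse. Computational lower bounds for learning in games are therefore proved by showing that sparse equilibria are hard to find.

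The known algorithms for $\epsilon$-CCE pay polynomially in $1/\epsilon$ until they reach the trivial bound $d$. The fastest learning dynamics give sparsity $O(\log(d)/\epsilon)$~\cite{SP26}, and a recent algorithm for bimatrix games gives $O(1/\epsilon)$~\cite{Spa26}. A theorem of Anagnostides, Farina, Panageas and Sandholm~\cite{AFPS22} hints that such rates may not be the whole story. They showed that optimistic mirror descent in a bimatrix game either visits an $\epsilon$-NE or drives both regrets below zero. In the latter case the play forms a \emph{strong} CCE, one in which every deviation strictly loses, so the error is removed altogether. Their dichotomy still takes $\poly(1/\epsilon)$ rounds.

We show that the same dichotomy can be reached with \emph{polylogarithmically} many product distributions, and in polynomial time with fewer than any fixed power of $1/\epsilon$, up to a doubly logarithmic dependence on $d$.

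\subsection{Our Contributions}

Payoffs are normalized to $[0,1]$. The running times below suppress a polynomial in the bit length of the input.

\begin{theorem}[Abridged; Full Version in Theorem~\ref{thm:full}]\label{thm:main}
There is a deterministic algorithm that, given a bimatrix game with at most $d$ actions per player and $\epsilon\in(0,1/2]$, outputs
\begin{itemize}
\item either an $\epsilon$-approximate Nash equilibrium,
\item or a $T$-sparse strong CCE, which is in particular an exact CCE.
\end{itemize}
It can be run with either of the following guarantees.
\begin{enumerate}[(a)]
\item For any fixed $\gamma\in(0,1)$: sparsity $T=O_\gamma(\epsilon^{-\gamma}(\log\log d)^3)$ in time $\poly(d)\cdot(\log(d)/\epsilon)^{O(1/\gamma)}$.
\item Sparsity $T=O(\log^3(\log(d)/\epsilon))$ in time $\poly(d)\cdot(1/\epsilon)^{O(\log(1/\epsilon))}$.
\end{enumerate}
\end{theorem}

Both outcomes are $T$-sparse $\epsilon$-CCE. Part (a) thus replaces the exponent $1$ of~\cite{Spa26} by an arbitrarily small constant, at the price of a $(\log\log d)^3$ factor. Part (b) improves the dependence of the sparsity on $1/\epsilon$ exponentially, and it runs in polynomial time as long as $\epsilon\ge 2^{-O(\sqrt{\log d})}$.

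The comparison is clearest at precision $\epsilon=d^{-c}$ for a constant $c\ge1$, where the earlier bounds do not improve on the trivial one.
\begin{center}
\begin{tabular}{lll}
\hline
Sparsity & Complexity of finding a $d^{-c}$-CCE & Source\\
\hline
$1$ & $\ppad$-hard & \cite{CDT09}\\
$O(\log^3 d)$ & time $d^{O(\log d)}$ & Theorem~\ref{thm:main}(b)\\
$O(d^{\gamma})$, any fixed $\gamma>0$ & polynomial time & Theorem~\ref{thm:main}(a)\\
$d$ & polynomial time & linear programming\\
\hline
\end{tabular}
\end{center}
Anagnostides, Kalavasis and Sandholm~\cite{AKS24} proved that sparsity $d^{1-\gamma}$ is $\mathsf{NP}$-hard at inverse-polynomial precision if the CCE must also have near-optimal welfare. They left open what happens without the welfare requirement. Theorem~\ref{thm:main} shows that no polynomial lower bound holds in that case.

Our algorithm is centralized and its mixtures have unequal weights. It is not a learning dynamic, but it belongs to the model in which those lower bounds are formulated.

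The proof uses strong CCE as an algorithmic resource. If one of the two strategies in each component of a mixture is fixed, the rest can be optimized by linear programming. When this program fails, its dual returns a deviation. We attach a bounded potential to such deviations and show how to force it to drop. The key step converts a strong CCE with $M$ components into a drop equal to a $1/\log M$ share of its margin, while fixing only two more profiles. A few drops let us build a strong CCE with a larger margin, whose many components are again discarded. Along this recursion the margins multiply, whereas the numbers of fixed profiles only add. Since margins are bounded, some small linear program must succeed.

\subsection{Further Related Work}

\paragraph{Sparse Equilibria}
Hardness of sparse CCE was first shown for Markov games~\cite{FGK23}, and then for three-player extensive-form games~\cite{AKSZ24,PR24}. The work closest to ours is~\cite{Spa26}. Besides the $O(1/\epsilon)$ bound for two players, it proves $\ppad$-completeness in three-player normal-form games for every fixed sparsity, at inverse-polynomial precision. Sparsity should be distinguished from the size of the support~\cite{BBP13}, which counts pure profiles.

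\paragraph{Nash or Strong CCE}
The dichotomy and the notion of a strong CCE are due to~\cite{AFPS22}. Anagnostides, Farina, Sandholm and Zhang~\cite{AFSZ25} obtained the dichotomy in time $\poly(d,\log(1/\epsilon))$ by an ellipsoid method, whose output mixes polynomially many profiles. From that work we take the duality between strong CCE and Minty points, and the use of weights on the two players' incentives. Deriving correlated equilibria from the minimax theorem goes back to~\cite{HS89,PR08}.

\paragraph{Fast Learning in Games}
Individual regret in self-play was reduced to polylogarithmic in the horizon by~\cite{DFG21}, and recently to a constant~\cite{LFO26,ALM26,SP26}. These dynamics are uncoupled and apply to any number of players. Their guarantees give a CCE gap of order $1/T$ after $T$ rounds.

\section{Preliminaries}

Logarithms are in base $2$. We write $N$ for the encoding length of the game and of $\epsilon$.

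\subsection{Bimatrix Games}

The strategy sets are nonempty polytopes $\cX\subseteq[0,1]^n$ and $\cY\subseteq[0,1]^m$, given by rational inequalities, and $d:=\max\{n,m,4\}$. The payoffs are $x^\top\A y$ and $x^\top\B y$, where $\A,\B\in[0,1]^{n\times m}$ are rational. We assume that both payoffs lie in $[0,1]$ on $\cZ:=\cX\times\cY$. A point $z=(x_z,y_z)\in\cZ$ is a \emph{profile}. In a \emph{normal-form} game, which is the setting of Theorem~\ref{thm:main}, $\cX$ and $\cY$ are simplices.

\subsection{Sparse and Strong Coarse Correlated Equilibria}

A distribution $\mu$ on $\cZ$ is \emph{$T$-sparse} if it is supported on at most $T$ profiles. Each profile stands for the product distribution $x\otimes y$. The players' gains from deviating are
\[
R_{\cX}(\mu):=\max_{x'\in\cX}\E_{(x,y)\sim\mu}\big[(x'-x)^\top\A y\big],\qquad
R_{\cY}(\mu):=\max_{y'\in\cY}\E_{(x,y)\sim\mu}\big[x^\top\B(y'-y)\big].
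\]
Both are convex in $\mu$ and lie in $[-1,1]$. Both are nonnegative when $\mu$ is a single profile.

\begin{definition}
A distribution $\mu$ is an \emph{$\epsilon$-CCE} if $\max\{R_{\cX}(\mu),R_{\cY}(\mu)\}\le\epsilon$. It is a \emph{strong CCE with margin $\delta>0$} if this maximum is at most $-\delta$. An \emph{$\epsilon$-NE} is a $1$-sparse $\epsilon$-CCE.
\end{definition}

\subsection{Online Learning and Regret}

We need only the classical regret bounds of multiplicative weights on a simplex, and of follow-the-regularized-leader with the Euclidean regularizer on a polytope.

\begin{proposition}[See \cite{AHK12,Sha12}]\label{prop:regret}
There is an integer $D\ge2$, with $D=O(\sqrt{\log d})$ in normal-form games and $D=O(d^2)$ in general, with the following property. For every horizon $M$, player $\cX$ has a deterministic algorithm that chooses $x_t\in\cX$ after seeing $y_1,\dots,y_{t-1}\in\cY$ and guarantees, for every sequence,
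\[
\max_{x\in\cX}\frac1M\sum_{t=1}^M(x-x_t)^\top\A y_t\le\frac{D}{\sqrt M}.
\]
Its running time is polynomial in $N$, $M$ and the encoding length of the sequence. The same holds for player $\cY$.
\end{proposition}

\section{Main Result}\label{sec:main}

This section presents the steps leading to Theorem~\ref{thm:main}. Complete proofs are in Appendix~\ref{app:proofs}. Fix $\epsilon\in(0,1/2]$ and an integer $r\ge1$, the depth of the recursion. Let $\ell$ be the least positive integer with $D2^{-\ell/2}\le\epsilon^2/(112\ell^2)$, so that $\ell=\Theta(\log(D/\epsilon))$. Set
\begin{equation}\label{eq:params}
M:=2^\ell,\quad
\tau_0:=\frac{\epsilon^2}{56\ell^2},\quad
\Gamma:=\big\lceil(2/\tau_0)^{1/r}\big\rceil,\quad
\tau_i:=\Gamma^i\tau_0,\quad
k:=8\Gamma\ell,\quad
\sigma:=\frac{\tau_0}{24k\ell}.
\end{equation}
Then $D/\sqrt M\le\tau_0/2$ and $\tau_r\ge2$. The parameter $\sigma$ is a small tolerance and may be treated as zero on a first reading.

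We first control a weighted sum of the two gains. Fix $\lambda\in[0,1]$ and define the bilinear function
\[
u(z,w):=\lambda\,x_w^\top\A y_z+(1-\lambda)\,x_z^\top\B y_w,
\]
which lies in $[0,1]$ on $\cZ\times\cZ$. It is the weighted payoff from deviating unilaterally to $w$ at the profile $z$. Hence
\[
R_\lambda(\mu):=\lambda R_{\cX}(\mu)+(1-\lambda)R_{\cY}(\mu)=\max_{w\in\cZ}\E_{z\sim\mu}\big[u(z,w)-u(z,z)\big].
\]
A \emph{$\lambda$-solution} is either a profile $z$ with $R_\lambda(z)\le7\ell\tau_0$, or a distribution $\mu$ with $R_\lambda(\mu)\le-\sigma/4$.

The two-player structure enters through one identity. Given $z,p\in\cZ$, form the \emph{crossed} profiles $z'=(x_z,y_p)$ and $z''=(x_p,y_z)$. Expanding the definition of $u$ gives
\begin{equation}\label{eq:cross}
\sum_{v\in\{z',z''\}}\big[u(v,w)-u(v,v)\big]=u(z,w)+u(p,w)-u(z,p)-u(p,z),
\end{equation}
where the sum has two terms even if $z'=z''$. For fixed $p$ and $w$, the right-hand side is affine in $z$. Its minimum over $z$ equals $u(p,w)-F(p,w)$, where
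\[
F(p,q):=\max_{z\in\cZ}\big\{u(z,p)+u(p,z)-u(z,q)\big\}.
\]
As a maximum of affine functions, $F$ is jointly convex in $(p,q)$.

We call the fixed profile $p$ an \emph{anchor}, and we say that $w$ \emph{survives} $p$ if $u(p,w)\ge F(p,w)-\sigma$. In words, no crossing with $p$ makes the deviation $w$ noticeably unprofitable. Let $W(P)$ be the set of $w\in\cZ$ that survive every $p\in P$. It suffices to find a small set of anchors that nothing survives.

\begin{lemma}\label{lem:lp}
There is a polynomial-time procedure $\Surv(P)$ that, given a nonempty finite set $P\subseteq\cZ$, finds either a point of $W(P)$ or a $2|P|$-sparse $\lambda$-solution.
\end{lemma}

Whenever a $\lambda$-solution is found, the computation for this $\lambda$ stops. We may therefore describe the algorithm as if $\Surv$ always returned a survivor.

To each $w\in\cZ$ we attach the potential
\[
\Psi_w(p):=u(w,w)-u(w,p)\in[-1,1],
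\]
the loss from deviating to $p$ at the profile $w$. A point $p$ with $\Psi_w(p)\le0$ for all $w$ is known as a Minty point. We also define
\[
\Theta(p):=\min_{q\in\cZ}F(p,q),\qquad c(p,q):=F(p,q)-\Theta(p),\qquad G(p):=\max\{\Theta(p),u(p,p)\}.
\]
We call $c(p,q)$ the \emph{cost} of moving from $p$ to $q$. It lies in $[0,1]$ and is convex in $q$. Linear programming computes $\Theta(p)$, as well as a \emph{successor} $p^+\in\cZ$ with $c(p,p^+)\le\sigma$. Finally, the \emph{bonus} of a pair $a,b\in\cZ$ is
\[
J(a,b):=\frac{G(a)+G(b)}2-\Theta\Big(\frac{a+b}2\Big).
\]
The next lemma explains these names.

\begin{lemma}[Potential of a Survivor]\label{lem:potential}
Suppose that $w$ survives $p$. Then:
\begin{enumerate}[(i)]
\item $\Psi_w(p)\ge-\sigma$.
\item $\Psi_w(q)\le\Psi_w(p)+c(p,q)-c(p,w)+\sigma$ for every $q\in\cZ$.
\item If $w$ also survives $a$ and $b$, and $s=(a+b)/2$, then
\[
\Psi_w(s^+)\le\Psi_w(p)+c(p,s)-J(a,b)+3\sigma.
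\]
\end{enumerate}
\end{lemma}

By (ii), a survivor's potential essentially never increases along a chain of successors. Such a chain alone leads to a gap inversely proportional to its length. This is the rate already known from~\cite{Spa26}, and we claim no novelty for it. Our improvement comes from (iii): a pair with a large bonus and a cheap midpoint lowers the potential of \emph{every} survivor.

Such pairs are found by the dyadic telescoping familiar from the study of approximately convex functions~\cite{HU52}.

\begin{lemma}[Splitting]\label{lem:split}
Given $w_1,\dots,w_M$ with mean $\bar w$, one can find $a,b$ in their convex hull such that
\[
J(a,b)\ge\frac1\ell\Big(\frac1M\sum_{t=1}^MG(w_t)-\Theta(\bar w)\Big),
\]
using $O(M)$ evaluations of $G$ and $\Theta$. This holds for any two functions $G\ge\Theta$ on a convex set.
\end{lemma}

Since $G(w_t)\ge u(w_t,w_t)$ and $\Theta(\bar w)\le F(\bar w,\bar w)=\max_q u(\bar w,q)$, this pair satisfies
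\begin{equation}\label{eq:distill}
J(a,b)\ \ge\ \frac1\ell\,\min_{q\in\cZ}\frac1M\sum_{t=1}^M\Psi_{w_t}(q)\ =\ -\frac{R_\lambda(\nu)}{\ell},
\end{equation}
where $\nu$ is the uniform mixture of $w_1,\dots,w_M$. Two profiles thus retain a $1/\ell$ share of the weighted margin of a mixture with $2^\ell$ components. We can now state the main technical result.

\begin{theorem}[Amplification]\label{thm:amplify}
For each $i\in\{0,\dots,r\}$ there is a procedure $\Find_i(P,p)$ that takes a finite set $P\subseteq\cZ$ and a point $p\in\cZ$. It either finds a $\lambda$-solution, or returns
\[
w\in W(P)\quad\text{with}\quad\Psi_w(p)\ge\tau_i.
\]
All of its calls to $\Surv$, including the recursive ones, have at most $|P|+ik(k+3)+4$ anchors. For $i\ge1$ it calls $\Find_{i-1}$ at most $kM$ times.
\end{theorem}

\begin{proof}[Sketch of Proof]
At level $0$ we generate a long sequence of survivors, each surviving the previous one. If their potentials at $p$ are all small, then either the sequence contains a pair with a large bonus, or its mean yields an approximate Nash equilibrium.

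At level $i$, we anchor a chain of $k$ successors of $p$. We then run a no-regret learner and answer each of its points with $\Find_{i-1}$. The answers form a mixture with weighted margin $\tau_{i-1}/2$, so \eqref{eq:distill} gives a pair with bonus $\tau_{i-1}/(2\ell)=4\tau_i/k$. Suppose that no answer has potential $\tau_i$ at $p$. The negative term in Lemma~\ref{lem:potential}(ii) then shows that the midpoint of the pair costs about $\tau_i/k$ at most from some point of the chain. The potential of every future survivor therefore drops by $2\tau_i/k$. We keep the chain and the pair, discard the anchors used by the recursive calls, and repeat $k$ times. Potentials cannot end below $-\sigma$, so any remaining survivor started above $\tau_i$.
\end{proof}

Since $\Psi_w(p)\le1<\tau_r$, the call $\Find_r(\emptyset,p)$ cannot return a survivor. It must find an $O(rk^2)$-sparse $\lambda$-solution. To satisfy both players at once, we bisect on $\lambda$ and mix two solutions. For $\lambda$ near $0$ or $1$, a profile with small $R_\lambda$ need not be an approximate NE, so those weights are handled directly.

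\begin{lemma}\label{lem:onesided}
In time $\poly(N,M)$ one can find either an $\epsilon$-NE or a $2$-sparse $\mu$ with $R_{\cY}(\mu)\le-\epsilon/(2\ell)$. The same holds for $R_{\cX}$.
\end{lemma}

\begin{remark}[Extensive-Form Games]\label{rem:efg}
The sequence form~\cite{vS96} of a two-player game with perfect recall and payoffs in $[0,1]$ satisfies our assumptions, and its CCE are the normal-form CCE of the game. Here $d$ is at most the size of the game tree, up to a constant, and $\ell=O(\log(d/\epsilon))$. Theorem~\ref{thm:full} therefore gives sparsity $O_\gamma(\epsilon^{-\gamma}\log^3d)$ in fully polynomial time, and $O(\log^3(d/\epsilon))$ in quasi-polynomial time.
\end{remark}

\begin{remark}[Multiplayer Games]
With a third player whose payoff is constant, no strong CCE exists, so the dichotomy becomes as hard as finding a NE (cf.~\cite{AFPS22,AFSZ25}). In extensive-form games, even the consequence for $\epsilon$-CCE fails. Unless $\ppad$ has quasi-polynomial algorithms, no polynomial-time algorithm attains sparsity $2^{\log^{1-o(1)}d}$ in three-player games at a certain constant precision~\cite[Theorem~3.1]{PR24}. That theorem concerns uniform mixtures, but at constant precision the weights can be equalized at a constant-factor cost in sparsity.
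\end{remark}

\section{Discussion and Open Problems}

In two-player games, the dichotomy between Nash equilibria and strong CCE can be realized with very little correlation. At inverse-polynomial precision, a public signal of $O(\log\log d)$ bits already permits a quasi-polynomial algorithm. We leave the following questions open.
\begin{itemize}
\item Is polylogarithmic sparsity attainable in fully polynomial time? Our running time is quasi-polynomial because each round of the learner makes a fresh recursive call.
\item What is the complexity of constant sparsity at inverse-polynomial precision in bimatrix games? Our results do not settle even $T=2$.
\item Do similar bounds hold for uniform mixtures? This would be needed for a statement about unweighted regret.
\item Does the bound for $\epsilon$-CCE extend to polymatrix games with a fixed number of players? The function $u$ remains bilinear there, but identity \eqref{eq:cross} does not carry over.
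\end{itemize}

\appendix
\section{Omitted Proofs}\label{app:proofs}

We use the following standard fact. For a function that is affine in each of two arguments, each ranging over an explicitly given polytope, the minimax theorem holds and a saddle point can be found by linear programming.

To keep numbers short, survivors and successors are \emph{rounded}. Given a rational $z\in\cZ$, write it in polynomial time as a convex combination of at most $2d+1$ vertices of $\cZ$~\cite{GLS88}. Round all coefficients but one down to multiples of $1/\lceil 8d/\sigma\rceil$, and give the remaining weight to the last vertex. This moves weight at most $\sigma/4$, so the new point $\tilde z\in\cZ$ satisfies
\begin{equation}\label{eq:round}
|u(v,\tilde z)-u(v,z)|\le\sigma/4\qquad\text{for all }v\in\cZ.
\end{equation}
The encoding length of $\tilde z$ is $\poly(N,\log(1/\sigma))$, whatever that of $z$. We take $p^+$ to be the rounding of an exact minimizer of $F(p,\cdot)$. By \eqref{eq:round}, $c(p,p^+)\le\sigma$.

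\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Let $\rho(z,p;w)$ denote the right-hand side of \eqref{eq:cross}, so that $\min_z\rho(z,p;w)=u(p,w)-F(p,w)$. Consider
\[
\Phi:=\sum_{p\in P}\alpha_p\,\rho(z_p,p;w),
\]
where $\alpha$ is a probability vector on $P$ and each $z_p\in\cZ$. The variables $(\alpha_p,\alpha_pz_p)_{p\in P}$ range over an explicit polytope. The function $\Phi$ is affine in these variables, and also affine in $w$. Compute a saddle point $(\alpha,(z_p);w^*)$, with $w$ maximizing. Its value is
\[
V=\max_{w\in\cZ}\min_{p\in P}\big\{u(p,w)-F(p,w)\big\}.
\]

If $V\ge-\sigma/2$, return the rounding of $w^*$. By \eqref{eq:round}, rounding changes each $\rho(z,p;w^*)$ by at most $\sigma/2$, so the result lies in $W(P)$.

Otherwise, let $\mu$ put weight $\alpha_p/2$ on each of the two crossed profiles of $z_p$ and $p$, for every $p\in P$. Then $\mu$ is $2|P|$-sparse, and \eqref{eq:cross} gives $R_\lambda(\mu)=V/2<-\sigma/4$.
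\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Taking $z=w$ in the definition of $F(p,q)$ shows that, for all $p,q,w\in\cZ$,
\begin{equation}\label{eq:step}
\Psi_w(q)-\Psi_w(p)=u(w,p)-u(w,q)\le F(p,q)-u(p,w).
\end{equation}
If $w$ survives $p$, the right-hand side is at most $F(p,q)-F(p,w)+\sigma=c(p,q)-c(p,w)+\sigma$. This proves (ii). Part (i) is the case $q=w$, since $\Psi_w(w)=0$.

For (iii), suppose that $w$ survives $a$. From $F(a,w)\ge\Theta(a)$ we get $u(a,w)\ge\Theta(a)-\sigma$. Taking $z=a$ gives $F(a,w)\ge2u(a,a)-u(a,w)$, and hence $u(a,w)\ge u(a,a)-\sigma/2$. Thus $u(a,w)\ge G(a)-\sigma$, and likewise for $b$. Apply \eqref{eq:step} to the pair $(s,s^+)$ and use the linearity of $u(\cdot,w)$:
\[
\Psi_w(s^+)-\Psi_w(s)\le\Theta(s)+\sigma-\frac{u(a,w)+u(b,w)}2\le-J(a,b)+2\sigma.
\]
Finally, (ii) and $c(p,w)\ge0$ give $\Psi_w(s)\le\Psi_w(p)+c(p,s)+\sigma$. Adding the two bounds proves (iii).
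\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Place $w_1,\dots,w_M$ at the leaves of a complete binary tree of height $\ell$, and label each internal node by the midpoint of its children. Let $g_j$ and $\theta_j$ be the averages of $G$ and $\Theta$ over the nodes at height $j$. The average bonus of the sibling pairs at height $j-1$ is $g_{j-1}-\theta_j$. Since $g_j\ge\theta_j$,
\[
\sum_{j=1}^{\ell}(g_{j-1}-\theta_j)\ge g_0-\theta_\ell=\frac1M\sum_{t=1}^MG(w_t)-\Theta(\bar w).
\]
The sibling pair with the largest bonus therefore satisfies the claim.
\end{proof}

The base case of Theorem~\ref{thm:amplify} uses the fact that a point which can stay in place cheaply yields an approximate Nash equilibrium.

\begin{lemma}\label{lem:nash}
Given $p\in\cZ$, one can find in polynomial time a profile $v$ with $R_\lambda(v)\le c(p,p)$.
\end{lemma}

\begin{proof}
Let $h(z):=\max_{q\in\cZ}u(z,q)$, so that $R_\lambda(z)=h(z)-u(z,z)$ and $F(p,p)=h(p)$. By the minimax theorem,
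\[
\Theta(p)=\max_{z\in\cZ}\big\{u(z,p)+u(p,z)-h(z)\big\}.
\]
Compute a maximizer $z$, and let $z',z''$ be the crossed profiles of $z$ and $p$. The function $h$ is the sum of a function of $x$ and a function of $y$, so $h(z')+h(z'')=h(z)+h(p)$. Also $u(z',z')+u(z'',z'')=u(z,p)+u(p,z)$. Therefore
\[
c(p,p)=h(p)+h(z)-u(z,p)-u(p,z)=R_\lambda(z')+R_\lambda(z'').
\]
Both terms are nonnegative, so $v=z'$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amplify}]
We use induction on $i$.

\medskip\noindent\emph{The base case.} The procedure $\Find_0(P,p)$ is as follows.
\begin{enumerate}
\item Let $w_1:=\Surv(P\cup\{p,p^+\})$. For $t=1,\dots,M-1$, let
\[
w_{t+1}:=\Surv(P\cup\{p,p^+,w_t,w_t^+\}).
\]
\item Apply Lemma~\ref{lem:split} to $w_1,\dots,w_M$ to obtain $a,b$. Let $s:=(a+b)/2$ and
\[
w_*:=\Surv(P\cup\{p,a,b,s^+\}).
\]
\item If some $w\in\{w_1,\dots,w_M,w_*\}$ has $\Psi_w(p)\ge\tau_0$, return it. Otherwise, apply Lemma~\ref{lem:nash} to the mean $\bar w$ of $w_1,\dots,w_M$, and output the resulting profile as a $\lambda$-solution.
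\end{enumerate}
Every call has at most $|P|+4$ anchors, and any returned point lies in $W(P)$. It remains to show that $c(\bar w,\bar w)\le7\ell\tau_0$ when all the potentials in Step~3 are below $\tau_0$. We will use $7\sigma\le\tau_0$.

If $w$ survives both $v$ and $v^+$, parts (i) and (ii) of Lemma~\ref{lem:potential} give $-\sigma\le\Psi_w(v^+)\le\Psi_w(v)-c(v,w)+2\sigma$. That is,
\begin{equation}\label{eq:reach}
c(v,w)\le\Psi_w(v)+3\sigma.
\end{equation}
Taking $v=p$ yields $c(p,w_t)\le\tau_0+3\sigma$ for every $t$. For $t<M$, apply \eqref{eq:reach} with $v=w_t$, followed by Lemma~\ref{lem:potential}(ii):
\begin{equation}\label{eq:consecutive}
c(w_t,w_{t+1})\le\Psi_{w_{t+1}}(w_t)+3\sigma\le\Psi_{w_{t+1}}(p)+c(p,w_t)+4\sigma\le2\tau_0+7\sigma\le3\tau_0.
\end{equation}

The point $s$ lies in the convex hull of the $w_t$, so $c(p,s)\le\tau_0+3\sigma$ by convexity. Parts (i) and (iii) of Lemma~\ref{lem:potential} give
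\[
-\sigma\le\Psi_{w_*}(s^+)\le\Psi_{w_*}(p)+\tau_0-J(a,b)+6\sigma.
\]
Hence $J(a,b)\le3\tau_0$. By Lemma~\ref{lem:split} and $G\ge\Theta$,
\begin{equation}\label{eq:flat}
\frac1M\sum_{t=1}^M\Theta(w_t)-\Theta(\bar w)\le3\ell\tau_0.
\end{equation}

Set $w_{M+1}:=w_1$, so that $(\bar w,\bar w)$ is the mean of the pairs $(w_t,w_{t+1})$. Using the joint convexity of $F$, then \eqref{eq:consecutive}, \eqref{eq:flat} and $c(w_M,w_1)\le1$, we get
\[
c(\bar w,\bar w)\le\frac1M\sum_{t=1}^M\big[c(w_t,w_{t+1})+\Theta(w_t)\big]-\Theta(\bar w)\le3\tau_0+\frac1M+3\ell\tau_0\le7\ell\tau_0.
\]
The last step uses $1/M\le\tau_0$.

\medskip\noindent\emph{The inductive step.} For $i\ge1$, the procedure $\Find_i(P,p)$ maintains a set of anchors $Q$, initially $P$, and a current point $v$, initially $p$. It performs the following phase $k$ times.
\begin{enumerate}
\item Let $p_0:=v$ and $p_{j+1}:=p_j^+$ for $j=0,\dots,k-1$. Add $p_0,\dots,p_k$ to $Q$.
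\item Start fresh copies of the two learners of Proposition~\ref{prop:regret}. For $t=1,\dots,M$, let $q_t\in\cZ$ be their pair of strategies, and let $w_t:=\Find_{i-1}(Q,q_t)$. If $\Psi_{w_t}(p)\ge\tau_i$, return $w_t$. Otherwise, feed $y_{w_t}$ to the learner on $\cX$ and $x_{w_t}$ to the learner on $\cY$.
\item Apply Lemma~\ref{lem:split} to $w_1,\dots,w_M$ to obtain $a,b$, and let $s:=(a+b)/2$. Add $a,b$ to $Q$ and set $v:=s^+$.
\end{enumerate}
After the last phase it returns $\Surv(Q\cup\{v\})$.

Recursive calls do not modify $Q$, and each phase adds at most $k+3$ anchors. The bounds on the numbers of anchors and of calls follow. A point returned in Step~2 is a valid answer because $W(Q)\subseteq W(P)$. For the final answer, we claim that after $e$ completed phases,
\begin{equation}\label{eq:invariant}
\Psi_w(v)\le\Psi_w(p)-\frac{2e\tau_i}{k}\qquad\text{for every }w\in W(Q).
\end{equation}
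For $e=k$, the claim and Lemma~\ref{lem:potential}(i) show that the final answer $w$ has $\Psi_w(p)\ge2\tau_i-\sigma\ge\tau_i$, as required.

The claim is trivial for $e=0$. Assume it holds before a phase that runs to completion. Since $Q$ only grows, every inequality proved for $W(Q)$ remains valid afterwards.

\emph{The bonus is large.} By induction on $i$, $\Psi_{w_t}(q_t)\ge\tau_{i-1}$ for all $t$. Combining the two learners' guarantees with weights $\lambda$ and $1-\lambda$ gives, for every $q\in\cZ$,
\[
\frac1M\sum_{t=1}^M\big[\Psi_{w_t}(q_t)-\Psi_{w_t}(q)\big]=\frac1M\sum_{t=1}^M\big[u(w_t,q)-u(w_t,q_t)\big]\le\frac{D}{\sqrt M}\le\frac{\tau_{i-1}}2.
\]
So \eqref{eq:distill} yields
\begin{equation}\label{eq:bonus}
J(a,b)\ge\frac{\tau_{i-1}}{2\ell}=\frac{4\tau_i}{k}.
\end{equation}

\emph{The midpoint is cheap.} By Lemma~\ref{lem:potential}(ii), every $w$ that survives $p_0,\dots,p_k$ satisfies
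\begin{equation}\label{eq:chain}
\Psi_w(p_{j+1})\le\Psi_w(p_j)-c(p_j,w)+2\sigma\qquad(0\le j<k).
\end{equation}
This applies to each $w_t$. We have $\Psi_{w_t}(p_k)\ge-\sigma$ by Lemma~\ref{lem:potential}(i). We also have $\Psi_{w_t}(p_0)\le\Psi_{w_t}(p)<\tau_i$, by \eqref{eq:invariant} and the test in Step~2. Summing \eqref{eq:chain} therefore gives
\[
\sum_{j=0}^{k-1}c(p_j,w_t)\le\tau_i+(2k+1)\sigma\le\tau_i+3k\sigma.
\]
The left-hand side is a convex function of $w_t$, so the same bound holds with $s$ in place of $w_t$. Hence there is an index $j^*<k$ with
\begin{equation}\label{eq:cheap}
c(p_{j^*},s)\le\frac{\tau_i}{k}+3\sigma.
\end{equation}

\emph{Every potential drops.} Let $w$ be any point of $W(Q)$ at the end of the phase. It survives $p_0,\dots,p_k$, $a$ and $b$. Since costs are nonnegative, \eqref{eq:chain} gives $\Psi_w(p_{j^*})\le\Psi_w(p_0)+2k\sigma$. Apply Lemma~\ref{lem:potential}(iii) at the anchor $p_{j^*}$, together with \eqref{eq:bonus} and \eqref{eq:cheap}:
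\[
\Psi_w(s^+)\le\Psi_w(p_0)+\frac{\tau_i}{k}-\frac{4\tau_i}{k}+(2k+6)\sigma\le\Psi_w(p_0)-\frac{2\tau_i}{k}.
\]
The last step uses $(2k+6)\sigma\le3k\sigma=\tau_0/(8\ell)\le\tau_i/k$. This proves \eqref{eq:invariant} for $e+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onesided}]
Let $\beta(x):=\max_{y\in\cY}x^\top\B y$. Run the learner of player $\cY$ for $M$ rounds, answering each $y_t$ with a best response $x_t$ of player $\cX$ that is a vertex of $\cX$. If some $(x_t,y_t)$ is an $\epsilon$-NE, output it. Otherwise $\beta(x_t)>x_t^\top\B y_t+\epsilon$ for all $t$. Let $\bar x$ be the mean of the $x_t$. The regret bound gives
\[
\frac1M\sum_{t=1}^M\beta(x_t)-\beta(\bar x)\ge\epsilon-\frac{D}{\sqrt M}\ge\frac\epsilon2.
\]
Lemma~\ref{lem:split}, with $\beta$ in the role of both functions, yields $a,b\in\cX$ such that
\[
\frac{\beta(a)+\beta(b)}2-\beta\Big(\frac{a+b}2\Big)\ge\frac{\epsilon}{2\ell}.
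\]
Pair each of $a$ and $b$ with a best response of player $\cY$, and let $\mu$ be uniform on these two profiles. The left-hand side above is exactly $-R_{\cY}(\mu)$. The argument for $R_{\cX}$ is symmetric.
\end{proof}

\begin{theorem}[Full Version of Theorem~\ref{thm:main}]\label{thm:full}
Consider a bimatrix game over polytopes, $\epsilon\in(0,1/2]$ and an integer $r\ge1$, with parameters as in \eqref{eq:params}. There is a deterministic algorithm running in time $\poly(N)\cdot2^{O(r\ell)}$ that outputs either an $\epsilon$-NE, or a strong CCE with sparsity and margin
\[
T\le4\big(rk(k+3)+4\big)=O\big(r\ell^2(\ell/\epsilon)^{4/r}\big),\qquad
\delta=\frac\sigma8=\Omega\Big(\frac{\epsilon^2}{\ell^4}\,(\epsilon/\ell)^{2/r}\Big).
\]
Here $\ell=O(\log(\log(d)/\epsilon))$ in normal-form games and $\ell=O(\log(d/\epsilon))$ in general.
\end{theorem}

\begin{proof}
\emph{A fixed weight.} We first show that for every $\lambda\in[0,1]$ we can find either an $\epsilon$-NE, which ends the algorithm, or a $2(rk(k+3)+4)$-sparse $\mu_\lambda$ with $R_\lambda(\mu_\lambda)\le-\sigma/4$. Let $\kappa:=\epsilon/(8\ell)$.

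If $\lambda\le\kappa$, use Lemma~\ref{lem:onesided}. Its distribution has $R_\lambda\le\kappa-4\kappa(1-\kappa)\le-\kappa\le-\sigma/4$. The case $\lambda\ge1-\kappa$ is symmetric.

Otherwise, run $\Find_r(\emptyset,p)$ from any vertex $p$ of $\cZ$. Since $\tau_r>1$, Theorem~\ref{thm:amplify} shows that it finds a $\lambda$-solution. If this solution comes from $\Surv$, it is the required $\mu_\lambda$. If it comes from Lemma~\ref{lem:nash}, it is a profile $z$ with $R_\lambda(z)\le7\ell\tau_0=\kappa\epsilon$. Both gains at $z$ are nonnegative and both weights exceed $\kappa$, so $z$ is an $\epsilon$-NE.

\emph{Both players.} Let $\Delta(\mu):=R_{\cX}(\mu)-R_{\cY}(\mu)\in[-2,2]$. If $\Delta(\mu_0)\le0$, both gains of $\mu_0$ are at most $-\sigma/4$, and we output it. Likewise, we output $\mu_1$ if $\Delta(\mu_1)\ge0$. Otherwise, bisection finds $\lambda<\lambda'$ with
\[
\lambda'-\lambda\le\sigma/16\qquad\text{and}\qquad\Delta(\mu_\lambda)\ge0\ge\Delta(\mu_{\lambda'}).
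\]
Bisection only maintains these two signs, so no continuity in $\lambda$ is needed. We have
\[
R_\lambda(\mu_{\lambda'})=R_{\lambda'}(\mu_{\lambda'})+(\lambda-\lambda')\Delta(\mu_{\lambda'})\le-\sigma/8.
\]
Choose $\alpha\in[0,1]$ with $\alpha\Delta(\mu_\lambda)+(1-\alpha)\Delta(\mu_{\lambda'})=0$. Then
\begin{align*}
\alpha R_{\cX}(\mu_\lambda)+(1-\alpha)R_{\cX}(\mu_{\lambda'})
&=\alpha R_{\cY}(\mu_\lambda)+(1-\alpha)R_{\cY}(\mu_{\lambda'})\\
&=\alpha R_\lambda(\mu_\lambda)+(1-\alpha)R_\lambda(\mu_{\lambda'})\le-\sigma/8.
\end{align*}
By convexity of the gains, $\alpha\mu_\lambda+(1-\alpha)\mu_{\lambda'}$ is a strong CCE with margin $\sigma/8$. The stated orders of $T$ and $\delta$ follow from $\Gamma\le2(112\ell^2/\epsilon^2)^{1/r}$.

\emph{Running time.} Since $2/\tau_0\le\sqrt M$, the quantities $\Gamma$, $k$ and $1/\sigma$ are all $2^{O(\ell)}$. The bisection therefore tries $O(\ell)$ weights, each with $O(\ell)$ bits. For each weight, the recursion tree has at most $(r+1)(kM)^r=2^{O(r\ell)}$ nodes. Each node solves $\poly(k,M)$ linear programs with $O(rk^2)$ anchors, and runs the learners at most $k$ times.

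Every survivor and successor is rounded. Every other anchor is the initial vertex, an average of at most $M$ rounded points, or a learner's iterate computed from at most $M$ rounded points. All encoding lengths of anchors are thus $\poly(N,M)$ at every depth, and the total time is $\poly(N)\cdot2^{O(r\ell)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), take $r=\lceil8/\gamma\rceil$ in Theorem~\ref{thm:full}. Then
\[
T=O_\gamma(\ell^3\epsilon^{-\gamma/2})=O_\gamma\big(\epsilon^{-\gamma}(\log\log d)^3\big),
\qquad 2^{O(r\ell)}=(\log(d)/\epsilon)^{O(1/\gamma)}.
\]
For (b), take $r=\ell$. Since $1<2/\tau_0\le2^{\ell/2}$, we get $\Gamma=2$ and $k=16\ell$, so $T=O(\ell^3)$. The running time is $\poly(N)$ times
\[
2^{O(\ell^2)}=2^{O((\log\log d)^2)}\cdot2^{O(\log^2(1/\epsilon))}=O(d)\cdot(1/\epsilon)^{O(\log(1/\epsilon))}.
\]
The same two choices of $r$, with $\ell=O(\log(d/\epsilon))$, give the bounds in Remark~\ref{rem:efg}.
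\end{proof}

\end{document}
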